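# Optimal Certified Robustness Under a Bounded Support Set: A Gaussian Law Set by the Dirichlet Eigenvalue

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier by adding noise to its input. Uniform noise on a bounded set gives weak certificates in high dimension, but the loss could come either from the set or from uniformity. In this paper, we ask for the exact value of the best certificate among all noises supported in a convex body $K\subset\mathbb R^d$. Asymptotically, it is the certificate of Gaussian noise with standard deviation $\sigma(K)=\frac12\sqrt{d/\lambda(K)}$, where $\lambda(K)$ is the first Dirichlet eigenvalue, and the squared first eigenfunction attains it. Against random Gaussian perturbations, we prove this for every convex body, with an error of optimal order $(\lambda\rho^2)^{-1/3}$, where $\rho$ is the inradius. Against worst-case $l_q$ perturbations with $q>2$, we prove it uniformly over all bodies invariant under signed permutations. The competing noises are arbitrary probability measures, and the result covers the whole Neyman–Pearson curve.

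## 1. Introduction

Small perturbations of an input can change the prediction of a neural network. Randomized smoothing is a defense whose guarantee does not depend on the architecture. If the top class has probability $p_A>\frac12$ under the noise $\mathcal N(0,\sigma^2I)$, the smoothed prediction is certified in $l_q$, $q\ge2$, up to radius

$$\sigma\, d^{\frac1q-\frac12}\,\Phi^{-1}(p_A),\tag{1}$$

where $\Phi$ is the standard normal distribution function (Cohen et al., 2019).

Kou et al. (2022) study smoothing measures with a bounded support set. They compute total variation (TV) relaxation radii for uniform measures on $l_p$ balls and find that these compare poorly with the Gaussian. However, a support constraint does not force the noise to be uniform. This suggests a question about the set itself: *how much Gaussian noise is a bounded support set worth?* It is not clear in advance that the answer is a single number, since the best noise could depend on $p_A$ and on the adversary.

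We show that one number and one noise suffice. The results are the following.

- For every convex body, Theorem 4.1 determines the best testing curve against random Gaussian perturbations, up to an error of optimal order.
- For symmetric bodies, Theorems 4.2 and 4.3 pass to worst-case perturbations. The best certified radius is asymptotically (1) with $\sigma=\sigma(K)$.
- Proposition 5.1 evaluates $\sigma(K)$ for all $l_p$ balls.

## 2. Related Works

**Randomized Smoothing.** Cohen et al. (2019) derive the Gaussian certificate from the Neyman–Pearson lemma. Yang et al. (2020) optimize the shape of level sets of given volume against infinitesimal perturbations. They and Kumar et al. (2020) also bound the order of the certified radius in high dimension.

**Noise of Least Fisher Information.** Minimizing Fisher information under a constraint leads to a ground state. This has been used to design privacy noise by Farokhi & Sandberg (2019) and Alghamdi et al. (2023). Dong et al. (2021) prove a Gaussian limit, in most directions, for log-concave noises satisfying two technical conditions. They ask for a version that allows bounded noise.

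**Densities on the Cube.** Recent work in discrepancy theory treats the product cosine-squared density on $[-r,r]^d$. Guo et al. (2026), who take this density from Smirnov and Vershynin, bound its directional variation by $\sqrt{2\pi}/r$. Akbas & Sra (2026, Proposition 2.6) prove $TV\le2\Phi(\pi\|z\|_2/2r)-1$ for shifts with $\|z\|_\infty\le r$. Ercan (2026, Sections 20–21) shows that $\sqrt{2\pi}/r$ is asymptotically optimal among all densities on the cube. That paper also optimizes a finite-shift overlap threshold over dependent densities, and proves asymptotic equality in Cheeger's inequality for large products.

## 3. Problem Setting

Let $K\subset\mathbb R^d$, $d\ge2$, be a convex body with inradius $\rho$, and let $\mathcal P(K)$ be the set of Borel probability measures on $K$. Write $z+\mu$ for the translate of $\mu$. A possibly randomized base classifier is described by a Borel function $\phi:\mathbb R^d\to[0,1]$, its probability of returning the top class. We write $\mu(\phi)=\int\phi\,d\mu$.

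**Definition 1** (certified radius, relaxation radius).

$$\mathrm{Rad}_q(\mu,p_A)=\sup\{\epsilon:\ (z+\mu)(\phi)\ge\tfrac12\text{ whenever }\|z\|_q\le\epsilon,\ \mu(\phi)\ge p_A\},$$

$$\xi_q(\mu,\epsilon)=\sup_{\|z\|_q\le\epsilon}TV(\mu,z+\mu).$$

The first is the largest radius that can be certified from $p_A$ alone. The second is the TV relaxation radius of Kou et al. (2022). Both are governed by the following curve, which is the dual form of the Neyman–Pearson curve.

**Definition 2** (testing curve). For $a\in[0,1]$,

$$R_a(\mu,z)=\min_\phi\big\{a\,(1-\mu(\phi))+(1-a)\,(z+\mu)(\phi)\big\}.$$

For $G\sim\mathcal N(0,I_d)$, put $\bar R_a(\mu,s)=\mathbb E\,R_a(\mu,sG)$.

A larger curve means more robustness, and $TV=1-2R_{1/2}$. For $\mathcal N(0,\sigma^2I)$ the curve is $\Gamma_a(\|z\|_2/\sigma)$, where

$$\Gamma_a(m)=\inf_{v\in\mathbb R}\{a\Phi(-v)+(1-a)\Phi(v-m)\}.$$

**Definition 3** (ground state measure, Gaussian scale). Let

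$$\lambda(K)=\min\Big\{\int\|\nabla u\|_2^2:\ u\in H^1(\mathbb R^d),\ u=0\text{ outside }K,\ \int u^2=1\Big\},$$

and let $u_K\ge0$ be the minimizer. Put

$$\mu_K=u_K^2\,dx,\qquad \sigma(K)=\tfrac12\sqrt{d/\lambda(K)},\qquad N(K)=\lambda(K)\rho^2 .$$

We call $K$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. Examples are $l_p$ balls, Orlicz balls, top-$k$ norm balls and their intersections. The letter $C$ denotes universal constants.

## 4. Optimal Certification

We first treat random perturbations, then fixed perturbations, and finally the two radii of Definition 1. The proofs are in the appendices.

### 4.1. Random Perturbations and General Support Sets

**Theorem 4.1.** *Let $K$ be any convex body, $s>0$, $m=2s\sqrt{\lambda(K)}$ and $a\in[0,1]$.*

1. *Every $\mu\in\mathcal P(K)$ satisfies $\bar R_a(\mu,s)\le\Gamma_a(m)+CN(K)^{-1/3}$.*
2. *The ground state measure satisfies $|\bar R_a(\mu_K,s)-\Gamma_a(m)|\le CN(K)^{-1/3}$.*
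3. *The exponent $1/3$ in part 1 cannot be increased.*

The dimension does not appear in the error. Its role is played by the scale-invariant number $N(K)$, which is at least $d/16$ for every symmetric body (Lemma D.1).

Part 1 is the main step. Fisher information does not yield it directly, because a measure can have infinite Fisher information and still overlap well with its translates, as uniform measures do. Instead, we peel $K$ layer by layer and obtain tests that work for all measures on $K$ at once.

### 4.2. Worst-Case Perturbations and Symmetric Support Sets

**Theorem 4.2.** *Let $K$ be symmetric, $\sigma=\sigma(K)$, $z\in\mathbb R^d$, $m=\|z\|_2/\sigma$, and*

$$E(z)=C\big[(1+m)(\|z\|_4/\sigma)^{1/4}+d^{-1/3}\big].$$

1. *For every $\mu\in\mathcal P(K)$, there is a signed permutation $z'$ of $z$ such that $R_a(\mu,z')\le\Gamma_a(m)+E(z)$ for all $a$.*
2. *For all $a$, $|R_a(\mu_K,z)-\Gamma_a(m)|\le E(z)$.*

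For bounded $m$, the error is small when no coordinate of $z$ is comparable to $\sigma$. Thus $\mu_K$ has a Gaussian testing curve at every such perturbation, which is what a certificate requires.

### 4.3. Optimal Radii

**Theorem 4.3.** *Fix $q\in(2,\infty]$, $p_A\in(\frac12,1)$ and $M>0$, and let $\beta=\frac18(\frac12-\frac1q)$. As $d\to\infty$, uniformly over symmetric bodies $K$,*

$$\sup_{\mu\in\mathcal P(K)}\mathrm{Rad}_q(\mu,p_A)=\sigma(K)\,d^{\frac1q-\frac12}\big(\Phi^{-1}(p_A)+O(d^{-\beta})\big).$$

*For $\epsilon=M\sigma(K)d^{\frac1q-\frac12}$,*

$$\inf_{\mu\in\mathcal P(K)}\xi_q(\mu,\epsilon)=2\Phi(M/2)-1+O(d^{-\beta}).$$

*The measure $\mu_K$ attains both values up to errors of the same order.*

The second formula is the one that Kou et al. (2022, Theorem 4.2) obtain for Gaussian noise. It therefore also describes the best noise on every symmetric bounded support set.

The assumption $q>2$ is needed. On $[-r,r]^d$ we have $\sigma=r/\pi$, while $\mathrm{Rad}_2\le2r$ for every measure. So the first formula fails at $q=2$ once $\Phi^{-1}(p_A)>2\pi$.

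### 4.4. Relationship with Previous Work

The closest results are those of Akbas & Sra (2026) and Ercan (2026), and we do not claim the TV statements for the cube as new. The Fourier representation in Lemma B.1 is the one Akbas and Sra use for the cosine density. Ground states were also already known as minimizers of Fisher information.

The contribution here is their optimality at finite shifts, along the whole testing curve, against all measures, and on bodies with no product structure. Theorem 4.2 also gives a Gaussian limit for a class of bounded log-concave noises, in the direction suggested by Dong et al. (2021).

## 5. Examples

Let $B_p(r)$ be the $l_p$ ball of radius $r$. For $1\le p<\infty$, put

$$I_p=\inf\Big\{4\int v'^2:\ v\in H^1(\mathbb R),\ \int v^2=1,\ \int|x|^pv^2\le1\Big\}.$$

**Proposition 5.1.** *We have $\sigma(B_\infty(r))=r/\pi$. For fixed $p<\infty$, $\sigma(B_p(r))=(1+o(1))\,r\,d^{-1/p}I_p^{-1/2}$. Moreover $I_2=1$ and $I_1=16\alpha^3/27$, where $-\alpha=-1.0187\ldots$ is the first zero of $\mathrm{Ai}'$.*

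Table 1. Leading terms as $d\to\infty$.

| Support set | $\sigma(K)$ | Best $l_\infty$ radius, divided by $\Phi^{-1}(p_A)$ |
|---|---|---|
| $B_1(r)$ | $1.263\,r/d$ | $1.263\,r/d^{3/2}$ |
| $B_2(r)$ | $r/\sqrt d$ | $r/d$ |
| $B_\infty(r)$ | $r/\pi$ | $r/(\pi\sqrt d)$ |

Kou et al. (2022) observe experimentally that uniform noise loses a factor of about $\sqrt d$ against the Gaussian, both on the ball and on the cube. The table separates the causes. On the ball, every measure suffers this loss. On the cube, the best measure loses asymptotically the factor $\pi$.

## 6. Conclusion

In high dimension, a symmetric bounded support set offers the same $l_q$ certificates, for $q>2$, as one Gaussian, whose scale is set by the first Dirichlet eigenvalue. The results are theoretical. We ran no experiments, did not compute the constants in the error terms, and compare noises at a common value of $p_A$. The exact answer for $q\le2$ on general bodies is not determined here.

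## A. Notation

We identify a density with its measure. We write $G_1$ for a standard normal variable and $Ph(x)=\mathbb E\,h(x+G)$, so that $P=e^{\Delta/2}$. For a density $f$ with $\sqrt f\in H^1$, the Fisher information matrix is $J(f)=4\int\nabla\sqrt f\,(\nabla\sqrt f)^{\top}$. Complex powers of $0$ are $0$.

## B. Preliminaries

We use four standard facts.

- **(F1)** If $B$ is closed and $P1_B(x)\ge\Phi(v)$, then $\mathbb P(\mathrm{dist}(x+G,B)\le y)\ge\Phi(v+y)$ for $y\ge0$ (Borell, 1975).
- **(F2)** If $P1_B(x)\ge\Phi(v)$, then $P1_B(x')\ge\Phi(v-\|x-x'\|_2)$ (Cohen et al., 2019).
- **(F3)** The function $u_K$ is unique and log-concave, and convolution preserves log-concavity (Brascamp & Lieb, 1976).
- **(F4)** Let $h$ be Lipschitz, with compact support at distance at least $\delta$ from the complement of a domain $D$. Then $\cos(t\sqrt{-\Delta})h=\cos(t\sqrt{-\Delta_D})h$ for $|t|<\delta$, where $\Delta_D$ is the Dirichlet Laplacian. This is finite propagation speed, and we use it as in Cheeger et al. (1982).

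For a density $f$ and $\tau\in\mathbb R$, put $w=f^{(1+i\tau)/2}$. Let $\nu_\tau=|\hat w(\omega)|^2d\omega$, with the unitary Fourier transform. This is a probability measure, and

$$H_z(\tau):=\int w(x)\overline{w(x-z)}\,dx=\int e^{i\langle\omega,z\rangle}d\nu_\tau(\omega).$$

Let $d\kappa=d\tau/(\pi(1+\tau^2))$ and $k_a(\tau)=a^{(1+i\tau)/2}(1-a)^{(1-i\tau)/2}$. Note that $|k_a|\le\frac12=k_{1/2}$.

**Lemma B.1.** *$R_a(f,z)=\int k_aH_z\,d\kappa$ and $\Gamma_a(m)=\int k_a\,e^{-(1+\tau^2)m^2/8}\,d\kappa$.*

*Proof.* The characteristic function of $\kappa$ is $e^{-|t|}$. Hence $\min(x,y)=\int x^{(1+i\tau)/2}y^{(1-i\tau)/2}d\kappa$ for $x,y\ge0$. Apply this and Fubini's theorem to $R_a(f,z)=\int\min\{af(x),(1-a)f(x-z)\}dx$. The Gaussian case follows by completing the square. □

In particular, $\Gamma_a$ is nonincreasing in $m$ by its definition, and for $\eta\in[0,1]$ the lemma gives

$$|\Gamma_a(m)-\Gamma_a(m')|\le|\Phi(m/2)-\Phi(m'/2)|,\qquad \Gamma_a((1-\eta)m)\le\Gamma_a(m)+C\eta.\tag{2}$$

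**Lemma B.2.** *If $\sqrt f\in H^1$, $\int\|\nabla\sqrt f\|_2^2\le\lambda$ and $m=2s\sqrt\lambda$, then for all $a$,*

$$|\bar R_a(f,s)-\Gamma_a(m)|\le\bar R_{1/2}(f,s)-\Gamma_{1/2}(m).$$

*Proof.* The map $v\mapsto v^{1+i\tau}$ is $\sqrt{1+\tau^2}$-Lipschitz on $[0,\infty)$. Therefore $\int\|\omega\|_2^2\,d\nu_\tau\le(1+\tau^2)\lambda$. By Jensen's inequality,

$$D(\tau):=\mathbb EH_{sG}(\tau)-e^{-(1+\tau^2)m^2/8}=\int e^{-s^2\|\omega\|_2^2/2}d\nu_\tau-e^{-s^2(1+\tau^2)\lambda/2}\ge0 .$$

So $|\int k_aD\,d\kappa|\le\int k_{1/2}D\,d\kappa$, which is the claim. □

## C. Proof of Theorem 4.1

In parts 1 and 2 we rescale so that $s=1$. The first lemma adapts the core decomposition of a graph to a Gaussian kernel. The iteration is a variant of Merriman–Bence–Osher thresholding.

For $\theta_1,\theta_2\in(0,1)$, a *$(\theta_1,\theta_2)$-core* is a pair of nonempty compact sets $A,B\subset K$ such that $P1_B\ge\theta_1$ on $A$ and $P1_A\ge\theta_2$ on $B$.

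**Lemma C.1.** *If there is no $(\theta_1,\theta_2)$-core, then $\bar R_a(\mu,1)\le a\theta_1+(1-a)\theta_2$ for all $\mu\in\mathcal P(K)$ and all $a$.*

*Proof.* Put $A_0=B_0=K$ and

$$A_n=\{x\in A_{n-1}:P1_{B_{n-1}}(x)\ge\theta_1\},\qquad B_n=\{y\in B_{n-1}:P1_{A_{n-1}}(y)\ge\theta_2\}.$$

These are decreasing sequences of compact sets. By dominated convergence, $\bigcap A_n$ and $\bigcap B_n$ satisfy the two core inequalities. If one is nonempty then so is the other, so both must be empty.

Thus $T_A(x)=\min\{n\ge0:x\notin A_n\}$ and the analogous $T_B$ are finite Borel functions on $\mathbb R^d$. Define

$$S_z=\{x:T_A(x)\le T_B(x-z)\}.$$

For $x\in K$ and $n=T_A(x)$,

$$\mathbb P(x\in S_G)=\mathbb P(x-G\in B_{n-1})<\theta_1 .$$

For $y\in K$ and $n=T_B(y)$,

$$\mathbb P(y+G\notin S_G)=\mathbb P(y+G\in A_n)\le P1_{A_{n-1}}(y)<\theta_2 .$$

Use $\phi=1-1_{S_z}$ in Definition 2, and integrate these two bounds against $\mu$. □

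**Lemma C.2.** *Let $b\ge0$, $\delta>0$ and $|c|\le\delta$. If there is a $(\Phi(-b-c),\Phi(-b+c))$-core, then*

$$L:=\exp\Big(-\frac{b^2}2-\frac{\pi^2}{2\delta^2}\Big)\le\exp\Big(-\frac{\lambda(K)}{2(1+3\delta/\rho)^2}\Big)+4\Phi(-\delta).$$

*Proof.* By exchanging $A$ and $B$, assume $c\ge0$.

*A one-dimensional profile.* Let $\psi(y)=e^{-by}\sin(\pi y/\delta)1_{[0,\delta]}(y)$. Then

$$\mathbb E\,\psi(y+b+G_1)=e^{-by-b^2/2}\int_0^\delta\Phi'(v-y)\sin(\pi v/\delta)\,dv\ \ge\ L\psi(y).$$

For $y\in[0,\delta]$, the inequality holds because the free heat kernel dominates the Dirichlet heat kernel of $[0,\delta]$. For other $y$ it is trivial.

Put $\Psi(y)=\sup_{v\ge0}\psi(y+v)$. This function is Lipschitz and nonincreasing, is a positive constant on $(-\infty,0]$, and vanishes on $[\delta,\infty)$. Taking suprema above gives

$$\mathbb E\,\Psi(y+b+G_1)\ge L\Psi(y)\qquad(y\in\mathbb R).\tag{3}$$

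*Transfer to $\mathbb R^d$.* Put $h_1=\Psi(\mathrm{dist}(\cdot,A))$ and $h_2=\Psi(\mathrm{dist}(\cdot,B)-c)$. Let $y=\mathrm{dist}(x,A)$. By (F2), $P1_B(x)\ge\Phi(-y-b-c)$. By (F1), $\mathrm{dist}(x+G,B)$ is stochastically dominated by $(y+b+c+G_1)_+$. Since $\Psi$ is nonincreasing and constant on $(-\infty,0]$, (3) yields

$$Ph_2(x)\ge\mathbb E\,\Psi(y+b+G_1)\ge Lh_1(x).$$

In the same way, with $y=\mathrm{dist}(x,B)$,

$$Ph_1(x)\ge\mathbb E\,\Psi(y-c+b+G_1)\ge Lh_2(x).$$

So $h=h_1+h_2$ is nonnegative and nonzero, is supported in $K+B_2(2\delta)$, and satisfies $\langle h,Ph\rangle\ge L\langle h,h\rangle$.

*Comparison with the eigenvalue.* Let $D$ be the interior of $K+B_2(3\delta)$. If an inscribed ball of radius $\rho$ is centered at the origin, then $D\subset(1+3\delta/\rho)K$. Hence $\lambda(D)\ge\lambda(K)/(1+3\delta/\rho)^2$.

By the spectral theorem, $P=\mathbb E\cos(G_1\sqrt{-\Delta})$, and likewise for $e^{\Delta_D/2}$. Cosines of self-adjoint operators have norm at most one, so (F4) gives

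$$\langle h,Ph\rangle\le\big(e^{-\lambda(D)/2}+2\,\mathbb P(|G_1|\ge\delta)\big)\langle h,h\rangle.\qquad\square$$

*Proof of part 1.* We may assume that $N=N(K)$ exceeds a large universal constant. Put

$$t=\sqrt{\lambda(K)},\quad t_0=\min\{t,\sqrt{\log N}\},\quad\eta=N^{-1/3},\quad\delta=N^{1/6}/t_0,\quad b=(1-18\eta)t_0 .$$

Then $\delta^{-2}=\eta t_0^2$. Since $\rho=\sqrt N/t$,

$$\frac t{1+3\delta/\rho}=\frac t{1+3\eta t/t_0}\ge\frac{t_0}{1+3\eta}.$$

As $\delta\ge N^{1/6}/\sqrt{\log N}$, we have $4\sqrt N\,\Phi(-\delta)\le\delta^{-2}$. Using $e^{t_0^2/2}\le\sqrt N$, the right side of Lemma C.2 is therefore at most $\exp\big(-\frac{t_0^2}{2(1+3\eta)^2}+\delta^{-2}\big)$. A core with $|c|\le\delta$ would force

$$b^2\ge t_0^2\big(1-6\eta-(\pi^2+2)\eta\big)>(1-18\eta)t_0^2\ge b^2,$$

which is impossible. By Lemma C.1,

$$\bar R_a(\mu,1)\le a\Phi(-b-c)+(1-a)\Phi(-b+c)\qquad(|c|\le\delta).$$

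For $|c|>\delta$, the right side is at least $\min(a,1-a)\,\Phi(\delta-b)$. This is at least $\bar R_a(\mu,1)-\eta$, because $\bar R_a\le\min(a,1-a)$. Taking the infimum over all $c$ gives $\bar R_a(\mu,1)\le\Gamma_a(2b)+\eta$. Finally, by (2),

$$\Gamma_a(2b)\le\Gamma_a(2t_0)+C\eta\le\Gamma_a(2t)+\Phi(-\sqrt{\log N})+C\eta,$$

and $\Phi(-\sqrt{\log N})\le N^{-1/2}$. □

*Proof of part 2.* Apply Lemma B.2 to $f=u_K^2$, and bound its right side by part 1. □

*Proof of part 3.* Let $K=B_2(1)$ and $s=1/d$, and let $X\sim\mu$ be uniform on $K$. Then $R_{1/2}(\mu,z)=\mathbb P(X_1>\|z\|_2/2)$. The variable $X_1$ is distributed as a coordinate of a uniform point on $S^{d+1}$. So $\sqrt{d+2}\,X_1$ is within $C/d$ of $\mathcal N(0,1)$ in total variation (Diaconis & Freedman, 1987). By convexity of $\Phi(-x)$ on $[0,\infty)$,

$$\bar R_{1/2}(\mu,s)\ge\mathbb E\,\Phi\Big(-\frac{\sqrt{d+2}\,\|G\|_2}{2d}\Big)-\frac Cd\ge\Phi(-\tfrac12)-\frac Cd .$$

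On the other hand, $\sqrt{\lambda(K)}$ is the first positive zero of the Bessel function $J_{d/2-1}$. It equals $d/2+(c_0+o(1))d^{1/3}$ with $c_0>0$ (Olver et al., 2010, §10.21). Hence $\bar R_{1/2}(\mu,s)-\Gamma_{1/2}(m)$ is at least of order $d^{-2/3}$, while $N(K)\sim d^2/4$. □

## D. Proof of Theorem 4.2

**Lemma D.1.** *If $K$ is symmetric, then $J(u_K^2)=\sigma^{-2}I$, $[-\sigma/2,\sigma/2]^d\subset K$ and $N(K)\ge d/16$.*

*Proof.* By uniqueness, $f=u_K^2$ has the symmetries of $K$. So $J(f)$ is a scalar matrix, and its trace is $4\lambda(K)=d/\sigma^2$.

Let $X\sim f$. The density of $X_1$ is at most $\frac12\int|\partial_1f|\le\frac1{2\sigma}$, by Cauchy–Schwarz. This forces $\mathbb E|X_1|\ge\sigma/2$. The vector $(|X_1|,\dots,|X_d|)$ lies in $K$, hence so does its mean. Symmetry and convexity give the inclusion, and $\rho\ge\sigma/2$ gives the last claim. □

For $\ell>0$, let $Y$ have density $g(y)\propto\prod_i(1-y_i^2/\ell^2)_+^4$. This density is $C^2$, log-concave, and invariant under signed permutations.

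**Lemma D.2.** *Let $X$ be bounded and independent of $Y$, and let $F$ be the density of $X+Y$. Let $Z$ be a uniformly random signed permutation of $z$, and $s=\|z\|_2/\sqrt d$. Then*

$$\mathbb E\sup_a|R_a(F,Z)-\bar R_a(F,s)|\le C(\|z\|_4/\ell)^{1/2}.$$

*Proof.* Let $\nu_\tau$ and $H_z$ refer to $F$.

*Moments.* The derivatives of $g$ of order at most two vanish wherever $g$ does. For any such derivative $\partial$, we thus have $\partial F(t)=F(t)\,\mathbb E[(\partial g/g)(Y)\mid X+Y=t]$. Jensen's inequality and a direct computation for $g$ give

$$\int F\Big|\frac{\partial_vF}F\Big|^2\le\frac{C\|v\|_2^2}{\ell^2},\qquad\int F\Big|\frac{\partial_iF}F\Big|^4+\int F\Big|\frac{\partial_i^2F}F\Big|^2\le\frac C{\ell^4},$$

with integrals over $\{F>0\}$. The first bound uses that the coordinates of $(\nabla g/g)(Y)$ are independent and centered.

Differentiate $(F+\varepsilon)^{(1+i\tau)/2}-\varepsilon^{(1+i\tau)/2}$ once or twice, and let $\varepsilon\downarrow0$. By Plancherel's theorem and Fatou's lemma,

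$$\int\langle\omega,v\rangle^2d\nu_\tau\le\frac{C(1+\tau^2)\|v\|_2^2}{\ell^2},\qquad\int\omega_i^4\,d\nu_\tau\le\frac{C(1+\tau^2)^2}{\ell^4}.\tag{4}$$

*Characteristic functions.* Put $\chi(\omega)=\mathbb Ee^{i\langle\omega,Z\rangle}=\mathbb E_\pi\prod_i\cos(z_{\pi(i)}\omega_i)$, where $\pi$ is a uniform permutation, and $\gamma(\omega)=e^{-s^2\|\omega\|_2^2/2}$. Let $V=\sum_iz_{\pi(i)}^2\omega_i^2$. Then $\mathbb EV=s^2\|\omega\|_2^2$, and the variance formula for permutation sums (Hoeffding, 1951) gives $\mathrm{Var}\,V\le\|z\|_4^4\|\omega\|_4^4/(d-1)$.

We have $|\cos x-e^{-x^2/2}|\le x^4/8$ and $|\mathbb Ee^{-V/2}-e^{-\mathbb EV/2}|\le\mathrm{Var}\,V/8$. Therefore

$$|\chi(\omega)-\gamma(\omega)|\le\|z\|_4^4\|\omega\|_4^4/d.\tag{5}$$

*Concentration.* Let $\omega,\omega'$ be independent with law $\nu_\tau$. Put $\bar H=\mathbb E\gamma(\omega)=\mathbb EH_{sG}(\tau)$ and $y=(1+\tau^2)\|z\|_4^2/\ell^2$. By (4) and (5),

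$$\begin{aligned}\mathbb E|H_Z-\bar H|^2&=\mathbb E\chi(\omega-\omega')-2\bar H\,\mathbb E\chi(\omega)+\bar H^2\\&\le\mathbb E[\gamma(\omega-\omega')-\gamma(\omega)\gamma(\omega')]+Cy^2\\&\le s^2\,\mathbb E|\langle\omega,\omega'\rangle|+Cy^2 .\end{aligned}$$

The first bound in (4) gives $\mathbb E\langle\omega,\omega'\rangle^2\le Cd(1+\tau^2)^2/\ell^4$. Since $s^2\sqrt d\le\|z\|_4^2$, the last line is at most $C(y+y^2)$. As also $|H_Z-\bar H|\le2$, we get $\mathbb E|H_Z-\bar H|\le Cy^{1/4}$. Now apply Lemma B.1 and $\int(1+\tau^2)^{1/4}d\kappa<\infty$. □

**Lemma D.3.** *Let $f=u_K^2$ and $F=f*g$. Then $J(F)\preceq J(f)$ and*

$$0\le R_a(F,z)-R_a(f,z)\le\tfrac12\big(z^\top(J(f)-J(F))z\big)^{1/2}.$$

*Proof.* The left inequality holds because a test can add the noise $Y$ itself.

Let $X\sim f$, and let $S=\partial_zf/f$ and $S_F=\partial_zF/F$, each taken to be zero where its denominator vanishes. Then $S_F(X+Y)=\mathbb E[S(X)\mid X+Y]$, so

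$$\mathbb E\,(S(X)-S_F(X+Y))^2=z^\top(J(f)-J(F))z.\tag{6}$$

For $t$ in the open convex set $U=\{F>0\}$, let $c_t(y)=f(t-y)g(y)/F(t)$. Since $f\in W^{1,1}$, the map $t\mapsto c_t$ is continuously differentiable into $L^1$, with $\partial_zc_t(y)=c_t(y)(S(t-y)-S_F(t))$. We have

$$\begin{aligned}R_a(f,z)&=\iint\min\{af(t-y),(1-a)f(t-z-y)\}\,g(y)\,dy\,dt\\&\ge\int_{U\cap(U+z)}\min\{aF(t),(1-a)F(t-z)\}\big(1-\tfrac12\|c_t-c_{t-z}\|_{L^1}\big)dt .\end{aligned}$$

By (F3), $\min\{F(t),F(t-z)\}\le F(t-\theta z)$ for $\theta\in[0,1]$. Integrating $\partial_zc$ along this segment gives

$$R_a(F,z)-R_a(f,z)\le\tfrac12\int_UF(t)\|\partial_zc_t\|_{L^1}dt=\tfrac12\mathbb E|S(X)-S_F(X+Y)| .$$

Cauchy–Schwarz and (6) finish the proof. □

*Proof of Theorem 4.2.* We may assume $0<\|z\|_4\le\sigma$, since the theorem is trivial otherwise. Put

$$\eta=(\|z\|_4/\sigma)^{1/2},\qquad\ell=\eta\sigma,\qquad s=\|z\|_2/\sqrt d.$$

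Then $m=2s\sqrt{\lambda(K)}$, and the error in Lemma D.2 is $C\sqrt\eta$.

Let $\mu\in\mathcal P(K)$ and $F=\mu*g$. By Lemma D.1, $F$ is supported in $(1+2\eta)K$. Theorem 4.1 for this body, together with (2), gives

$$\bar R_a(F,s)\le\Gamma_a(m)+C(\eta+d^{-1/3}).\tag{7}$$

By Lemma D.2, some signed permutation $z'$ satisfies $R_a(F,z')\le\bar R_a(F,s)+C\sqrt\eta$ for all $a$. Since $R_a(\mu,z')\le R_a(F,z')$, part 1 follows.

Now let $\mu=\mu_K$. By Lemma D.3, $\int\|\nabla\sqrt F\|_2^2\le\lambda(K)$. So Lemma B.2 and (7) give

$$|\bar R_a(F,s)-\Gamma_a(m)|\le C(\eta+d^{-1/3}).$$

The density $F$ is invariant under signed permutations, so $R_a(F,Z)=R_a(F,z)$. Lemma D.2 then gives

$$|R_a(F,z)-\bar R_a(F,s)|\le C\sqrt\eta.$$

Finally, $J(F)$ is a scalar matrix whose trace is at least $4\lambda((1+2\eta)K)$. Hence $J(F)\succeq(1-4\eta)\sigma^{-2}I$, and Lemma D.3 gives

$$|R_a(\mu_K,z)-R_a(F,z)|\le m\sqrt\eta.$$

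Adding the last three estimates proves part 2. □

## E. Proof of Theorem 4.3

Suppose $\|z\|_q\le M\sigma d^{1/q-1/2}$. Then $\|z\|_2\le M\sigma$ and $\|z\|_4^2\le\|z\|_2\|z\|_\infty\le M^2\sigma^2d^{-8\beta}$. So $E(z)=O(d^{-\beta})$, uniformly for bounded $M$. The vector $z_M=M\sigma d^{-1/2}(1,\dots,1)$ satisfies the constraint with equality and has $\|z_M\|_2=M\sigma$. Theorem 4.2 with $a=\frac12$ now proves both statements about $\xi_q$.

For the radius, put $t=\Phi^{-1}(p_A)$ and $\zeta=C'd^{-\beta}$, where $C'$ is sufficiently large in terms of $p_A$. Let $d$ be large.

*Lower bound.* Choose $a\in(0,1)$ with $a\Phi'(t)=(1-a)\Phi'(0)$. The infimum defining $\Gamma_a(t)$ is then attained at $v=t$. Thus

$$\Gamma_a(t)=a(1-p_A)+\tfrac{1-a}2,\qquad\Gamma_a'(t)=-(1-a)\Phi'(0)<0 .$$

If $\|z\|_q\le(t-\zeta)\sigma d^{1/q-1/2}$, part 2 of Theorem 4.2 gives $R_a(\mu_K,z)>\Gamma_a(t)$. By Definition 2, $\mu_K(\phi)\ge p_A$ then implies $(z+\mu_K)(\phi)>\frac12$.

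*Upper bound.* Let $\mu\in\mathcal P(K)$, and apply part 1 of Theorem 4.2 to $z_{t+2\zeta}$. For the resulting $z'$ and all $a\in[0,1]$,

$$R_a(\mu,z')\le a\Phi(-t-\zeta)+(1-a)\Phi(-\zeta)+O(d^{-\beta})<a(1-p_A)+\tfrac{1-a}2 .$$

The minimax theorem, with $a$ ranging over the compact interval $[0,1]$, gives

$$\inf_\phi\max\big\{p_A-\mu(\phi),\ (z'+\mu)(\phi)-\tfrac12\big\}=\max_a\big\{R_a(\mu,z')-a(1-p_A)-\tfrac{1-a}2\big\}<0 .$$

So some classifier has $\mu(\phi)>p_A$ and $(z'+\mu)(\phi)<\frac12$. Hence $\mathrm{Rad}_q(\mu,p_A)\le\|z'\|_q=(t+2\zeta)\sigma d^{1/q-1/2}$. □

## F. Proof of Proposition 5.1

For the cube, $\lambda=d\pi^2/(4r^2)$. For $p<\infty$, rescale so that $r=d^{1/p}$. We must show that $\sigma^{-2}\to I_p$.

The function $v(x_1)=\|u_K(x_1,\cdot)\|_{L^2}$ satisfies $\int v^2=1$. By symmetry it also satisfies $\int|x|^pv^2\le1$. Moreover $4\int v'^2\le4\int(\partial_1u_K)^2=\sigma^{-2}$. Hence $\sigma^{-2}\ge I_p$.

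Conversely, by dilation, truncation and mollification, $I_p$ is approached by smooth compactly supported $v$ with $\int v^2=1$ and $\int|x|^pv^2=1-2\zeta<1$. Fix such a $v$. Let $\psi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,1-\zeta]$ and to $0$ on $[1,\infty)$. The function

$$u(x)=\psi\Big(\frac1d\sum_i|x_i|^p\Big)\prod_iv(x_i)$$

vanishes outside $K$, and $\int u^2\to1$ by the law of large numbers. On the support of the product, the first factor has gradient $O(d^{-1/2})$. So $\|\nabla u\|_{L^2}\le\sqrt d\,\|v'\|_{L^2}+o(1)$, and $\limsup\sigma^{-2}\le4\int v'^2$.

The value $I_2=1$ is Heisenberg's inequality. For $p=1$, put $T=\int v'^2$ and $W=\int|x|v^2$, with $\int v^2=1$. The infimum of $T+W$ is the lowest eigenvalue of $-\partial_x^2+|x|$, which is $\alpha$. Its minimum over dilations of a fixed $v$ is $3(TW^2/4)^{1/3}$. Therefore $I_1=4\inf TW^2=16\alpha^3/27$. □
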